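# Exact Class-Wise Learning Times of Diffusion Models on Imbalanced Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trained on several classes need not learn them, or overfit them, at the same time. For random features trained on a Gaussian mixture, Nicoletti et al. reported a hierarchy in which class variance matters more than centroid norm or sampling weight. They also reported a trade-off between the generalization and memorization gaps. Both findings rest on numerically evaluated curves and a Gaussian equivalence assumption, and the asymptotic test errors were left open. We determine these test errors rigorously, for any number of classes, extensive centroids and any Lipschitz activation. For wide networks with many samples per dimension, we then obtain each class's memorization time in closed form and an exact criterion for which of two classes generalizes first. For tanh and ReLU, the dominance of variance becomes an inequality, whose constant is optimal for tanh. The trade-off is not universal: for two similar classes it holds above an explicit threshold on width × dimension / (sample size)², and reverses below it.

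## 1 Introduction

Early stopping protects a diffusion model from overfitting because training has two time scales. The distribution is learned first, and individual samples are fitted later [2, 3]. On heterogeneous data each class has its own pair of times, and their order decides which classes a stopping rule serves well.

Nicoletti, Ma, Ventura, Saglietti and Sarao Mannelli [1] studied this order in a random-features model. Their central finding (Result 2 of [1]) is that classes of higher variance come first, that smaller centroids give a weaker advantage, and that imbalance can overturn both effects. Their Result 3 adds that reweighting to close the generalization gap must widen the memorization gap. These findings are read from curves computed by diagonalizing Gaussian surrogate matrices. They come without a formula for the class times or a range of validity. The later rigorous theory of [3] treats kernels and centred data, and does not cover separated classes.

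We therefore ask: *What are the class times, as functions of the class parameters? When do the hierarchy and the trade-off hold?*

Our contributions are as follows.

- We prove that every class-wise test curve converges to an explicit limit, at all proportional ratios and without assuming Gaussian equivalence (Result 1). This solves the problem left open in Section 2 of [1].
- For large ratios, we give the exact order of generalization for two classes, including the weight at which it reverses (Result 2).
- We give the memorization time of every class in closed form, with its first corrections (Result 3). We prove that variance dominates centroid norm for tanh and ReLU, and identify where the reported monotonicities fail (Result 4).
- We locate the threshold at which the trade-off changes sign (Result 5).

Each Result is a theorem, proved in Appendices C–G. Appendix B discusses related work and the origin of our tools.

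## 2 Problem Formulation

We use the model of [1]. Fix a diffusion time $t>0$ and put $\Delta=1-e^{-2t}$. A point $x\in\mathbb R^N$ is noised to $x(t)=e^{-t}x+\sqrt\Delta\,\xi$, where $\xi\sim\mathcal N(0,I_N)$.

**Score parameterization.** The score is $A\varphi$, where $\varphi=\phi(Wx(t)/\sqrt N)$. The matrix $W\in\mathbb R^{P\times N}$ has independent standard Gaussian entries and is frozen. The activation $\phi$ is Lipschitz. From Result 2 on, it is also assumed not to be affine.

**Data distribution.** There are $M$ independent samples $x_i$. Of these, $M_c$ are drawn from $\mathcal N(m_c,\sigma_c^2I_N)$, where $\sigma_c>0$ and $c=1,\dots,C$. Put
$$v_c=e^{-2t}\sigma_c^2,\qquad \Gamma_c^2=v_c+\Delta,\qquad \rho_c=\Delta/\Gamma_c^2 .$$

**Training dynamics.** Gradient flow from $A=0$ on the loss $\frac1{NM}\sum_i\mathbb E_\xi\|\sqrt\Delta A\varphi_i+\xi\|^2$, in the time units of [1], gives $\sqrt\Delta A(\tau)=-V^\top f_\tau(U)$, where
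$$U=\frac1M\sum_i\mathbb E_\xi\varphi_i\varphi_i^\top,\qquad V=\frac1M\sum_i\mathbb E_\xi\varphi_i\xi^\top,\qquad f_\tau(\lambda)=\frac{1-e^{-2\tau\lambda}}{\lambda}.$$

**High-dimensional asymptotics.** We let $N\to\infty$ with
$$P/N\to\chi_p>0,\quad M/N\to\chi_m>0,\quad M_c/M\to b_c>0,\quad e^{-2t}m_c\cdot m_d/N\to r_{cd}.$$
We write $\epsilon=1/\chi_m$ and $\kappa=\chi_m/\chi_p$ for the limits of $N/M$ and $M/P$.

Let $\langle\cdot\rangle$ denote the average over $\mu\sim\mathcal N(0,r)$ in $\mathbb R^C$. Let $Z\sim\mathcal N(0,1)$ and $\phi_\Delta(y)=\mathbb E\phi(y+\sqrt\Delta Z)$, and define
$$
\begin{aligned}
g_c(\mu)&=\mathbb E\,\phi'(\mu_c+\Gamma_cZ),\\
n_c(\mu)&=\operatorname{Var}\phi(\mu_c+\Gamma_cZ)-\Gamma_c^2g_c^2,\\
h_c(\mu)&=\operatorname{Var}\phi_\Delta(\mu_c+\sqrt{v_c}Z)-v_cg_c^2 .
\end{aligned}\tag{1}
$$
Thus $g_c$ is a neuron's mean slope on class $c$, and $h_c$ is the nonlinear part of its variance across samples of that class. Put
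$$G=\langle gg^\top\rangle,\qquad \bar h_c=\langle h_c\rangle,\qquad L=\operatorname{diag}(\Gamma_c^2)\,G\operatorname{diag}(b_c).$$
For non-affine $\phi$ we have $\bar h_c>0$, and $G\succ0$ whenever $r$ is invertible (Appendix A).

**Learning curves.** For a fresh sample of class $c$, the test error is
$$\mathcal E_c^N(\tau)=\tfrac1N\,\mathbb E_{x,\xi}\|V^\top f_\tau(U)\varphi-\xi\|^2 .\tag{2}$$
It starts at $1$ and is never below the Bayes error $1-\rho_c$.

As in [1], the *memorization time* $\tau_m^{(c)}$ is the time at which this error returns to $1$. Precisely, it is the first $\tau\ge\tau_0:=\sqrt{\chi_m}/\chi_p$ with $\mathcal E^N_c\ge1$. The cutoff $\tau_0$ lies between the two time scales and excludes early transients.

For a tolerance $\eta\in(0,1)$, the *generalization time* $\tau_g^{(c)}(\eta)$ is the first time with $\mathcal E^N_c\le1-\rho_c+\eta^2\rho_c$. In [1] the exact minimizer is used instead. We use a tolerance because a limiting curve can approach its minimum twice (Result 2).

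Statements about these times hold with probability tending to one as $N\to\infty$ at fixed $\chi_p,\chi_m$. Limits in $\chi_p,\chi_m$ are taken afterwards, with the class parameters fixed.

## 3 Characterization of the Learning Dynamics

Section 3.1 gives the limiting curves. Sections 3.2 and 3.3 solve them on the two time scales, and Section 3.4 studies reweighting.

### 3.1 Asymptotic Class-Wise Errors

The limit is described by two systems of equations. The first has as unknowns a vector $\delta(z)\in\mathbb C^C$ and a symmetric $C\times C$ matrix $K(z)$:
$$
\begin{gathered}
K=\chi_p\langle q\,gg^\top\rangle,\qquad \delta_c=\epsilon\big(v_c\Omega_{cc}+\chi_p\langle h_cq\rangle\big),\quad\text{where}\\
\ell=\operatorname{diag}\Big(b_c\Delta+\frac{b_cv_c}{1+\delta_c}\Big),\qquad S=(I+\ell K)^{-1},\qquad \Omega=KS,\\
\frac1{q(\mu)}=z+\sum_cb_c\Big(n_c-h_c+\frac{h_c}{1+\delta_c}\Big)+g^\top S\ell g .
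\end{gathered}\tag{3}
$$
After a change of variables, this is the spectral system that [1] derives by replicas.

The second system is new and involves two spectral parameters. Primes denote evaluation at $z'$. It is linear in a vector $u\in\mathbb C^C$ and a bounded function $\psi(\mu)$:
$$
\begin{gathered}
\psi=\chi_p\,qq'\Big[\epsilon\sum_cb_ch_cu_c+g^\top S(J+\ell\,\Xi\,\ell')S'^\top g\Big],\qquad
u_c=\frac{v_c\Theta_{cc}+\langle h_c\psi\rangle}{(1+\delta_c)(1+\delta_c')},\quad\text{where}\\
J=bb^\top+\epsilon\operatorname{diag}(b_cv_cu_c),\qquad \Xi=\langle\psi\,gg^\top\rangle,\qquad \Theta=\Omega J\Omega'+S^\top\Xi S' .
\end{gathered}\tag{4}
$$
Set $\Psi_c(z,z')=\Gamma_c^2\Theta_{cc}+\langle n_c\psi\rangle$. Let
$$\mathcal I_\tau[F]=\frac1{2\pi i}\oint\frac{e^{2\tau z}}{z}F(z)\,dz$$
over a large circle, and let $\mathcal I'_\tau$ be the same integral in $z'$.

**Result 1 (Class-Wise Learning Curves).** *Let $\chi_p,\chi_m>0$ be arbitrary. Near $z=\infty$, system (3) has a unique analytic solution of order $1/z$, and (4) then has a unique solution. In probability, uniformly on bounded intervals of $\tau$,*
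$$\mathcal E_c^N(\tau)\to\mathcal E_c(\tau):=1-2\Delta\,\mathcal I_\tau[(\Omega b)_c]+\Delta\,\mathcal I_\tau\mathcal I'_\tau[\Psi_c].\tag{5}$$
*The training error converges in the same sense to $1-\Delta\,\mathcal I_{2\tau}[b^\top\Omega b]$.*

### 3.2 The Order of Generalization

**Result 2 (Generalization Times).** *Put $s=2\chi_p\tau$ and $e(s)=\exp(-sL)\mathbf 1$.*

*(a) As $\chi_p,\chi_m\to\infty$ in any manner, $\mathcal E_c\to1-\rho_c+\rho_ce_c(s)^2$, uniformly for bounded $s$.*

*(b) Let $C=2$, $G\succ0$ and $G_{12}>0$, and put $\gamma_c=\Gamma_c^2(Gb)_c$. If $\gamma_1=\gamma_2$, then $e_1=e_2$. If $\gamma_1>\gamma_2$, then for each $\eta\in(0,1)$ and all large $\chi_p,\chi_m$,*
$$\tau_g^{(1)}(\eta)<\tau_g^{(2)}(\eta).$$
*In that case $e_2$ never vanishes, while $e_1$ vanishes at*
$$s^*=\frac1{\lambda_+-\lambda_-}\log\frac{\gamma_1-\lambda_-}{\gamma_1-\lambda_+},$$
*where $\lambda_+>\lambda_-$ are the eigenvalues of $L$.*

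*(c) Let $\phi$ be tanh or ReLU, $C=2$, $r$ invertible, $r_{11}=r_{22}$ and $\sigma_1>\sigma_2$. The low-variance class leads, meaning $\gamma_2>\gamma_1$, if and only if*
$$\frac{b_1}{b_2}<\frac{\Gamma_2^2G_{22}-\Gamma_1^2G_{12}}{\Gamma_1^2G_{11}-\Gamma_2^2G_{12}} .\tag{6}$$
*The denominator is positive and the fraction is less than one.*

The leading class reaches its Bayes error at $s^*$, is pushed past its optimum by the other class, and then returns. Undersampling it does not always reverse the order. For ReLU with orthogonal centroids and $\Gamma_1^2\ge2\Gamma_2^2$, the numerator in (6) is negative, so the high-variance class leads at every weight.

### 3.3 The Order of Memorization

We now take $1\ll\chi_m\ll\chi_p$, that is, $\epsilon,\kappa\to0$.

**Result 3 (Memorization Times).** *Let $G\succ0$ and $\theta=2\tau/\kappa$. Uniformly over $\tau\ge\tau_0$ with $\theta$ bounded,*
$$\mathcal E_c=1-\rho_c+\frac{(1-\rho_c)^2}{\rho_c}\big(1-e^{-\rho_c\bar h_c\theta}\big)^2+O(\epsilon+\kappa).\tag{7}$$
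*The leading term reaches $1$ if and only if $v_c>\Delta$. In that case*
$$\tau_m^{(c)}=\frac\kappa2\,\theta_c\Big[1-\epsilon\frac{\alpha_c}{b_c}-\kappa\sum_db_d\beta_{cd}+O\big((\epsilon+\kappa)^2\big)\Big],\qquad
\boxed{\theta_c=\frac{v_c+\Delta}{\Delta\,\bar h_c}\log\frac{v_c}{v_c-\Delta}}\tag{8}$$
*where $\alpha_c$ and $\beta_{cd}$ do not depend on the weights. These coefficients are continuous in the variances and in $t$, down to $t=0$. There $\theta_c=1/\bar h_c$ and*
$$\alpha_c=4-\sum_d(G^{-1})_{cd}\frac{\bar h_c+2\bar h_d}{v_d},\qquad
\beta_{cd}=\langle h_ch_d\rangle\Big[\frac{v_c}{2v_d\bar h_c^2}-\frac{e^{-\bar h_d/\bar h_c}-1+\bar h_d/\bar h_c}{\bar h_d^2}\Big].\tag{9}$$

At leading order, the memorization time of a class depends only on its own variance and centroid norm: $\theta_c=\theta(v_c,r_{cc})$. The weights enter only through the corrections, which makes precise the sense in which imbalance is secondary. The next result compares the two remaining factors, writing $r$ for $r_{cc}$.

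**Result 4 (Variance Dominates Centroid Norm).**

*(a) For tanh and ReLU, at every $t>0$, $v>\Delta$ and $r>0$,*
$$-\frac{\partial\log\theta}{\partial\log v}>\Big|\frac{\partial\log\theta}{\partial\log r}\Big| .\tag{10}$$
*Hence, in the setting of Result 3, if $v_1>v_2>\Delta$ and $v_1/v_2\ge\max(r_{11}/r_{22},\,r_{22}/r_{11})$, then class 1 is memorized before class 2 for any fixed weights and all small $\epsilon,\kappa$.*

*(b) For tanh, (10) becomes false if its right side is multiplied by any constant larger than one.*

*(c) For ReLU, $\theta$ increases with $r$. For tanh, $\theta$ decreases with $r$ when $r+v+\Delta$ is small.*

*(d) There are smooth, increasing, Lipschitz activations for which $\theta\to\infty$ as $v\to\infty$.*

Part (a) proves the memorization hierarchy of [1] in this regime. Parts (c) and (d) give its limits. A larger centroid can come first even for tanh, and a lower variance can come first for other activations.

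### 3.4 The Generalization–Memorization Trade-off

**Result 5 (A Threshold for the Trade-off).** *Let $\phi$ be tanh or ReLU, $C=2$, $r$ invertible and $r_{11}=r_{22}$. Fix the centroids and $\sigma_2$, and take $t$ and $|\sigma_1-\sigma_2|$ small enough. Changing the weights from $b$ to $\hat b$, with $\hat b_1<b_1$, changes $\tau_m^{(2)}-\tau_m^{(1)}$ by*
$$\frac\kappa2(b_1-\hat b_1)\Big[\epsilon\mathcal A-\kappa\mathcal B+O\big((\epsilon+\kappa)^2\big)\Big],\tag{11}$$
*where*
$$\mathcal A=\frac{\theta_1\alpha_1}{b_1\hat b_1}+\frac{\theta_2\alpha_2}{b_2\hat b_2}>0,\qquad \mathcal B=\theta_1(\beta_{11}-\beta_{12})+\theta_2(\beta_{22}-\beta_{21})>0 .$$

*In particular, let $\sigma_1>\sigma_2$ and $b_1=1/2$. Then class 1 leads in both generalization and memorization, and some $\hat b_1\in(0,1/2)$ closes the generalization gap, in the sense that $\gamma_1=\gamma_2$. As $\epsilon,\kappa\to0$, moving to this weight*

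- *widens the memorization gap if $\liminf\chi_p/\chi_m^2>\mathcal B/\mathcal A$;*
- *narrows the memorization gap if $\limsup\chi_p/\chi_m^2<\mathcal B/\mathcal A$.*

Two effects compete in (11). A scarce class has a noisier sample covariance, which advances its memorization by a relative amount of order $N/M_c$. An abundant class puts more fitted noise on the neurons that are nonlinear on that class, which advances its memorization by order $M_c/P$. The second effect wins when $M\ll P\ll M^2/N$, and there reweighting reduces both gaps at once.

## 4 Conclusions

In the random-features model, class order is governed by two explicit objects. Generalization follows the matrix $L$, which couples the classes and depends on their weights. Memorization follows the numbers $\theta_c$, each determined by one class alone. For tanh and ReLU these numbers confirm the priority of variance reported in [1]. The advantage of small centroids and the trade-off between the gaps each hold only in part of parameter space.

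The analysis has several limitations. Result 1 covers all ratios, but Results 2–5 concern large ratios, so they do not contradict the measurements of [1] at $\chi_p=60$, $\chi_m=30$. We do not locate the exact minimizer of the test error, and we do not treat weights that vanish in the limit. Finally, memorization here means the test-error criterion of [1], which need not coincide with the sampler copying training points [3].

## References

[1] F. Nicoletti, C. Ma, E. Ventura, L. Saglietti, S. Sarao Mannelli. The interplay of data structure and imbalance in the learning dynamics of diffusion models. arXiv:2605.06367.

[2] T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. NeurIPS 2025.

[3] H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.

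[4] A. J. George, R. Veiga, N. Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. arXiv:2502.00336.

[5] A. J. George, N. Macris. Asymptotic learning curves for diffusion models with random features score and manifold data. arXiv:2603.22962.

[6] G. Kim, S. Lee. Memorization and malign generalization in conditional diffusion models with random features. arXiv:2610.11288.

[7] R. Urfin, T. Bonnaire, G. Biroli, M. Mézard. First learn, then memorize: the spectral bias of diffusion models. arXiv:2609.35377.

[8] L. Wu, Y. Cao. Understanding generalization and memorization in diffusion models through feature learning. arXiv:2612.49947.

[9] C. Merger, S. Goldt. Local coverage governs memorization in diffusion models. arXiv:2606.14390.

[10] Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, L. Zdeborová. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933.

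[11] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. Statistica Sinica 18, 2008.

[12] C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. Ann. Appl. Probab. 28, 2018.

[13] A. Bodin, N. Macris. Model, sample, and epoch-wise descents: exact solution of gradient flow in the random feature model. arXiv:2110.11805.

[14] A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette, C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074.

[15] D. F. Andrews, C. L. Mallows. Scale mixtures of normal distributions. J. R. Stat. Soc. B 36, 1974.

# Appendices

## A Notation

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ for matrices of any size, and $\mathsf C$ for constants that may change from line to line. The relation $A\approx B$ means that $\|A\|$ and $\|B\|$ are bounded in probability and $\|A-B\|_F^2/N\to0$ in probability. It is preserved by sums and products, and for square matrices it implies $\operatorname{tr}(A-B)\to0$.

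Let $w_p$ be the rows of $W$, and let $\mu_p=(e^{-t}w_p\cdot m_c/\sqrt N)_c\in\mathbb R^C$. For a function $k$ on $\mathbb R^C$, put $[k]=\operatorname{diag}(k(\mu_p))_{p\le P}$. By the law of large numbers, $\operatorname{tr}[k]\to\chi_p\langle k\rangle$ for bounded continuous $k$.

The functions (1) are continuous, and they are bounded by the Gaussian Poincaré inequality. The numbers $n_c$ and $h_c$ are the squared $L^2$ distances of $\phi(\mu_c+\Gamma_cZ)$ and $\phi_\Delta(\mu_c+\sqrt{v_c}Z)$ from the affine functions of $Z$. Averaging over the noise is an $L^2$ contraction that preserves affine functions, so $n_c\ge h_c\ge0$.

Gaussian convolution is injective on bounded functions. For non-affine $\phi$ it follows that $h_c>0$ and that $g_c$ is a nonconstant function of $\mu_c$ alone. If $r$ is invertible, $\mu$ has full support. The $g_c$ are then linearly independent, so $G\succ0$.

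## B Further related works

**Solvable models of score learning.** Random-features denoising was analyzed at convergence in [4], with extensions to manifold data [5] and conditional models [6]. The two training time scales were derived in [2] and studied for tangent kernels in [7]. Rigorous gradient-flow risk curves are proved in [3] for inner-product kernels and centred data satisfying a log-Sobolev inequality. There the nonlinear part of the kernel sets the rate of overfitting, and $\bar h_c$ is a class-wise version of that quantity. Feature learning on a single Gaussian is treated in [8].

**Heterogeneous classes.** The model, the question and the spectral system (3) are due to [1]. The prediction that more diverse classes are memorized more also follows from the local-coverage picture of [9]. We know of no earlier formula for the class-wise test curves or class times in this model.

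**Methods.** The Hermite reduction in Appendix C follows [1, 2, 4], and class-conditional Gaussian equivalence for supervised problems appears in [10]. Lemma 3 adapts the leave-one-out method of [11, 12]. Double contour integrals for gradient flow appear in [13], and two-resolvent equivalents in [13, 14]. Reading a product of resolvents from the corner of a triangular block matrix is a standard device.

## C Reduction of the feature correlation matrices

Let $\Pi$ be the projection onto the span of the centroids, and let $W^\circ$ be an independent copy of $W$. Then $\widehat W=W(I-\Pi)+W^\circ\Pi$ is standard Gaussian and independent of $(\mu_p)$. It differs from $W$ by rank at most $C$. Put
$$X_c=[g_c]\widehat W/\sqrt N,\qquad X=\sum_cb_cX_c,$$
and for $f,f'\in C_0[0,\infty)$ define
$$\mathcal L_c^N(f)=\operatorname{tr}X_c^\top f(U)X,\qquad \mathcal Q_c^N(f,f')=\operatorname{tr}X^\top f(U)\big(\Gamma_c^2X_cX_c^\top+[n_c]\big)f'(U)X .$$
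Let $F_i=\mathbb E_\xi\varphi_i$. Given $W$, let $\bar F_c$ and $\Sigma_c$ be its mean and covariance in class $c$, and let $\mathring F_i$ be $F_i$ minus its mean. Put
$$U_0=\frac1M\sum_i\mathring F_i\mathring F_i^\top+\sum_cb_c\big(\Delta X_cX_c^\top+[n_c-h_c]\big).$$

**Lemma 1.** *We have $\Sigma_c\approx v_cX_cX_c^\top+[h_c]$ and $V\approx\sqrt\Delta X$. For $z>0$, $(U+z)^{-1}\approx(U_0+z)^{-1}$. Uniformly for bounded $\tau$,*
$$\mathcal E_c^N(\tau)=1-2\Delta\mathcal L_c^N(f_\tau)+\Delta\mathcal Q_c^N(f_\tau,f_\tau)+o_{\mathbb P}(1).$$

*Proof.* With probability tending to one, $\|W\|,\|\widehat W\|\le\mathsf C\sqrt N$ and $\max_p|\,\|w_p\|/\sqrt N-1|\le N^{-1/3}$. We work on this event. The Poincaré inequality bounds the operator norms of $\Sigma_c$, of the class covariance $\operatorname{Cov}_c\varphi$, and of each $\operatorname{Cov}_\xi\varphi_i$.

*Population matrices.* Expand an entry of $\Sigma_c$ in Hermite polynomials. The degree-one term is $v_c\hat g_p\hat g_{p'}\,w_p\cdot w_{p'}/N$, where $\hat g_p=\mathbb E\phi'(\mu_{pc}+\Gamma_c\|w_p\|Z/\sqrt N)$. For $p\ne p'$, the higher terms sum to at most $\mathsf C\cos^2(w_p,w_{p'})$ in absolute value. Since $\mathbb E\cos^4\le3/N^2$, they have Frobenius norm $O_{\mathbb P}(1)$.

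Because $\phi$ is Lipschitz, replacing $\|w_p\|/\sqrt N$ by $1$ changes $\hat g_p$ and the diagonal remainder by $o(1)$, uniformly in $p$. Replacing $W$ by $\widehat W$ is a change of bounded rank. This proves the claim on $\Sigma_c$. The same argument, and Gaussian integration by parts, give
$$\operatorname{Cov}_c\varphi\approx\Gamma_c^2X_cX_c^\top+[n_c],\qquad \mathbb E_c\,\varphi\xi^\top=\sqrt{\Delta/N}\operatorname{diag}(\hat g)W\approx\sqrt\Delta X_c .$$

*Empirical matrices.* Given $W$, the matrices $\mathbb E_\xi\varphi_i\xi^\top$ are independent, with squared Frobenius norm $O(N)$. The same holds for the matrices $\operatorname{Cov}_\xi\varphi_i$. Their averages are therefore within $O_{\mathbb P}(1)$ of their means in Frobenius norm. This gives $V\approx\sqrt\Delta X$ and, by the law of total covariance,
$$\frac1M\sum_i\operatorname{Cov}_\xi\varphi_i\approx\sum_cb_c\big(\Delta X_cX_c^\top+[n_c-h_c]\big).$$
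Now $U=\frac1M\sum_i(F_iF_i^\top+\operatorname{Cov}_\xi\varphi_i)$. Centring the $F_i$ changes this matrix, and hence its resolvent, by rank at most $2C$. The resolvent identity then gives $(U+z)^{-1}\approx(U_0+z)^{-1}$.

*The class mean.* After expanding (2), it remains to show that $N^{-1}\|V^\top f_\tau(U)\bar F_c\|^2\to0$. This needs an argument because $\|\bar F_c\|^2$ can be of order $N$. Let $\hat F_c$ be the empirical mean of the $F_i$ in class $c$. Then $U\succeq\frac{M_c}M\hat F_c\hat F_c^\top$, so
$$\|f_\tau(U)\hat F_c\|^2\le\frac M{M_c}\sup_{\lambda\ge0}\lambda f_\tau(\lambda)^2\le\frac{2\tau M}{M_c}.$$
Also $\mathbb E[\|\hat F_c-\bar F_c\|^2\mid W]=\operatorname{Tr}\Sigma_c/M_c=O(1)$ and $\|f_\tau(U)\|\le2\tau$. The term is therefore $O_{\mathbb P}(1/N)$. ∎

## D Spectral equations

### D.1 Solution of the equations

Let $\ell_0=\operatorname{diag}(b_c\Gamma_c^2)$. The matrices $\ell_0G$ and $L$ are similar and have nonnegative eigenvalues. Put $\omega_1=1+\lambda_{\max}(L)$ and $\omega_0=\lambda_{\min}(L)/2$. Let $\mathcal D$ consist of $\{|\omega|\ge\omega_1\}\cup\{\infty\}$ and, when $G\succ0$, also the disc $\{|\omega|\le\omega_0\}$. Define
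$$\mathcal Z=\{z:\ z/\chi_p\in\mathcal D,\ \ |z|\ge R_0(1+1/\kappa)\}.$$
This is the exterior of a disc, possibly together with an annulus. We rescale by $\omega=z/\chi_p$, $\tilde K=\omega K$ and $\tilde q=zq$.

**Lemma 2.** *There is an $R_0$, independent of $\chi_p$ and $\chi_m$, with the following properties.*

*(i) On $\mathcal Z$, (3) has a unique solution with $(\delta,\tilde K)$ in a fixed ball about $(0,G)$. It is analytic in the three parameters $(\omega,1/z,1/(\kappa z))$, and satisfies $\delta=O(1/(\kappa z))$ and $\tilde K=G+O(1/z)$.*

*(ii) For positive $z\in\mathcal Z$, any real solution with $\delta\ge0$ and $K\succeq0$ equals this one.*

*(iii) For $z,z'\in\mathcal Z$, (4) has a unique solution, and it is analytic.*

*Proof.* Put $\hat S=(\omega+\ell\tilde K)^{-1}$, so that $S=\omega\hat S$ and $\Omega=\tilde K\hat S$. System (3) becomes
$$
\begin{gathered}
\tilde K=\langle\tilde q\,gg^\top\rangle,\qquad \delta_c=\frac{v_c(\tilde KS)_{cc}+\langle h_c\tilde q\rangle}{\kappa z},\\
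\frac1{\tilde q}=1+\frac1z\Big[\sum_cb_c\Big(n_c-h_c+\frac{h_c}{1+\delta_c}\Big)+g^\top S\ell g\Big].
\end{gathered}\tag{12}
$$
Take $(\delta,\tilde K)$ in a small complex ball about $(0,G)$, and $\omega$ near $\mathcal D$. Then $\hat S$ and $S$ are bounded and analytic, including at $\omega=\infty$. If $|1/z|$ and $|1/(\kappa z)|$ are at most $1/R_0$, the map defined by (12) equals $(0,G)+O(1/R_0)$ and has derivative $O(1/R_0)$. For large $R_0$ it is a contraction of the ball. Its fixed point is a uniform limit of analytic iterates, which proves (i).

For a solution as in (ii), we have $0\preceq S\ell\preceq\ell_0$ and $0\preceq\tilde KS\preceq\tilde K$. Then (12) gives $\tilde q=1-O(1/z)$ and $\delta=O(1/(\kappa z))$, so the solution lies in the ball.

For (iii), the first equation of (4) reads
$$\psi=\tilde q\tilde q'\Big[\frac1{\kappa zz'}\sum_cb_ch_cu_c+\frac1{\chi_p}g^\top\hat S(J+\ell\,\Xi\,\ell')\hat S'^\top g\Big].\tag{13}$$
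On $\mathcal Z$ we have $(\chi_p^{-1}+\epsilon)\|\hat S\|=\|S\|(1+1/\kappa)/|z|\le\mathsf C/R_0$. Thus the coefficient of $\psi$ in the equation for $u$ is bounded, and every other coefficient of an unknown on the right side is $O(1/R_0)$. For large $R_0$, the system is a contraction in the norm $|u|+\sqrt{R_0}\|\psi\|_\infty$. ∎

### D.2 A resolvent lemma

Bold letters denote triangular block matrices:
$$\mathbf A=\begin{pmatrix}A&A^\times\\0&A'\end{pmatrix},\qquad \mathbf A^{-1}=\begin{pmatrix}A^{-1}&-A^{-1}A^\times A'^{-1}\\0&A'^{-1}\end{pmatrix}.\tag{14}$$
Multiplication by ordinary matrices and the map $\operatorname{tr}$ act block by block. We call $\mathbf A$ *admissible* if it is real and $A,A'$ are symmetric positive semidefinite.

**Lemma 3.** *Fix $k$, and let $P,n\le\mathsf CN$. Let $Y_1,\dots,Y_n\in\mathbb R^{P\times k}$ be independent and centred, with each $\sqrt NY_j$ a $\mathsf C$-Lipschitz function of a standard Gaussian vector. Let $\mathbf H$ and $\boldsymbol\Lambda$ be deterministic and admissible, with norms at most $\mathsf C$ and diagonal blocks $\succeq I/\mathsf C$. Put*
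$$\mathbf R=\Big(\mathbf H+\sum_jY_j\boldsymbol\Lambda Y_j^\top\Big)^{-1},\qquad \mathbf K_j=\mathbb E\big[Y_j^\top(\mathbb E\mathbf R)Y_j\big],$$
$$\mathbf T_j=(\boldsymbol\Lambda^{-1}+\mathbf K_j)^{-1},\qquad \mathbf Q=\Big(\mathbf H+\sum_j\mathbb E\,Y_j\mathbf T_jY_j^\top\Big)^{-1}.$$
*Then, uniformly over $j$ and over deterministic $A$ with $\|A\|\le1$, both*
$$\operatorname{tr}A(\mathbf R-\mathbf Q)\qquad\text{and}\qquad Y_j^\top\mathbf RY_j-\mathbf K_j(I+\boldsymbol\Lambda\mathbf K_j)^{-1}$$
*are $O(N^{-1/2})$ in $L^1$. The constants depend only on $k$ and $\mathsf C$.*

*Proof.* In this proof $A$ is any $2P\times2P$ matrix of norm at most one, and $\operatorname{Tr}$ is the full trace. Let $\mathbf R_j$ be $\mathbf R$ with term $j$ omitted. Put $\hat{\mathbf K}_j=Y_j^\top\mathbf R_jY_j$ and $\hat{\mathbf T}_j=(\boldsymbol\Lambda^{-1}+\hat{\mathbf K}_j)^{-1}$.

By Gaussian concentration and a net argument, the operator norm of $(Y_1,\dots,Y_n)$ has bounded moments of every order. By Poincaré, the cross-covariance of any two columns of $Y_j$ has norm $O(1/N)$. Positivity bounds the diagonal blocks of all the inverses above, and (14) bounds their corners. Hence $\mathbf K_j$, $\mathbf T_j$ and $\mathbf Q$ are bounded, and the norms of $\mathbf R$, $\mathbf R_j$ and $\hat{\mathbf T}_j$ have bounded moments of every order.

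The difference $\mathbf R-\mathbf R_j$ has rank at most $2k$. The Efron–Stein inequality therefore gives $\operatorname{Var}(N^{-1}\operatorname{Tr}A\mathbf R)=O(1/N)$.

Given $\mathbf R_j$, each entry of $\hat{\mathbf K}_j$ has variance $O(\|\mathbf R_j\|^2/N)$, by Poincaré. Its conditional mean is $N^{-1}\operatorname{Tr}B\mathbf R_j$ for a bounded deterministic $B$. It follows that $\hat{\mathbf K}_j-\mathbf K_j=O(N^{-1/2})$ in $L^2$.

The Woodbury and resolvent identities give
$$\mathbf RY_j\boldsymbol\Lambda=\mathbf R_jY_j\hat{\mathbf T}_j,\qquad \hat{\mathbf T}_j-\mathbf T_j=\hat{\mathbf T}_j(\mathbf K_j-\hat{\mathbf K}_j)\mathbf T_j .$$
Thus $Y_j^\top\mathbf RY_j=\hat{\mathbf K}_j\hat{\mathbf T}_j\boldsymbol\Lambda^{-1}$, and Hölder's inequality proves the second claim. Also
$$\operatorname{Tr}A(\mathbf Q-\mathbf R)=\sum_j\operatorname{Tr}A\Big(\mathbf R_jY_j\hat{\mathbf T}_jY_j^\top-\mathbf R\,\mathbb E[Y_j\mathbf T_jY_j^\top]\Big)\mathbf Q .$$
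In term $j$, replacing $\hat{\mathbf T}_j$ by $\mathbf T_j$ costs $O(N^{-1/2})$ in $L^1$, and replacing $\mathbf R$ by $\mathbf R_j$ costs $O(1/N)$. The resulting term has mean zero by independence. Dividing by $N$ and using the variance bound proves the first claim. ∎

### D.3 Convergence of the resolvent traces

Write $\iota_z(\lambda)=1/(\lambda+z)$.

**Lemma 4.** *For positive $z,z'\in\mathcal Z$, in probability,*
$$\mathcal L_c^N(\iota_z)\to(\Omega b)_c,\qquad \mathcal Q_c^N(\iota_z,\iota_{z'})\to\Psi_c(z,z').$$

*Proof.* By Lemma 1 we may replace $U$ by $U_0$. Let
$$\mathbf R=\begin{pmatrix}U_0+z&-XX^\top\\0&U_0+z'\end{pmatrix}^{-1},\qquad\text{so that}\qquad R^\times=(U_0+z)^{-1}XX^\top(U_0+z')^{-1}.$$

*Average over the data.* Condition on $W$ and $\widehat W$. Apply Lemma 3 with $k=1$, $Y_i=\mathring F_i/\sqrt M$ and $\boldsymbol\Lambda=I$. For a sample of class $c$, the matrix $\mathbf K_i$ equals
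$$\boldsymbol\delta_c^N=\tfrac NM\operatorname{tr}\big(\Sigma_c\,\mathbb E[\mathbf R\mid W,\widehat W]\big).$$
With probability tending to one, it lies in a fixed compact set of admissible $2\times2$ matrices.

For admissible $\boldsymbol\delta=(\boldsymbol\delta_c)$, put $u_c=\delta_c^\times/[\epsilon(1+\delta_c)(1+\delta_c')]$. The corner of $(1+\boldsymbol\delta_c)^{-1}$ is then $-\epsilon u_c$. With $\ell,\ell',J$ as in (3)–(4), define
$$\boldsymbol\ell=\begin{pmatrix}\ell&-J\\0&\ell'\end{pmatrix},\qquad \mathbf d(\mu)=\operatorname{diag}(z,z')+\sum_cb_c\big(n_c-h_c+h_c(1+\boldsymbol\delta_c)^{-1}\big).$$
For $j\le N$, now let $Y_j\in\mathbb R^{P\times C}$ collect the $j$-th columns of $X_1,\dots,X_C$. Put
$$\widetilde{\mathbf R}(\boldsymbol\delta)=\Big([\mathbf d]+\sum_jY_j\boldsymbol\ell Y_j^\top\Big)^{-1}.$$
We have $\sum_jY_jBY_j^\top=\sum_{c,d}B_{cd}X_cX_d^\top$ for every $B$. So the formula for $\Sigma_c$ in Lemma 1 shows that the matrix $\mathbf Q$ of Lemma 3 satisfies $\mathbf Q\approx\widetilde{\mathbf R}(\boldsymbol\delta^N)$. Therefore
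$$\operatorname{tr}A\big(\mathbf R-\widetilde{\mathbf R}(\boldsymbol\delta^N)\big)\to0\tag{15}$$
for every bounded $A$ that depends only on $W$ and $\widehat W$. The same holds with $\mathbf R$ replaced by its conditional mean.

*Average over the random features.* Fix a deterministic admissible $\boldsymbol\delta$ and condition on $(\mu_p)$. The $Y_j$ are independent linear images of Gaussian vectors, and $\mathbb EY_jBY_j^\top=[g^\top Bg]/N$. Put
$$\mathbf K^N=\big(\operatorname{tr}[g_cg_d]\widetilde{\mathbf R}\big)_{c,d},\quad \mathbf q=\big(\mathbf d+g^\top(\boldsymbol\ell^{-1}+\mathbf K^N)^{-1}g\big)^{-1},\quad \boldsymbol\Omega=\mathbf K^N(I+\boldsymbol\ell\mathbf K^N)^{-1}.$$
Apply Lemma 3 with $k=C$. Its matrices $\mathbf K_j$ all equal the conditional mean of $\mathbf K^N$, about which $\mathbf K^N$ concentrates. For every bounded continuous function $k_0$ we obtain
$$\operatorname{tr}[k_0]\widetilde{\mathbf R}-\chi_p\langle k_0\mathbf q\rangle\to0,\qquad \operatorname{tr}X_c^\top\widetilde{\mathbf R}X_d-\boldsymbol\Omega_{cd}\to0 .\tag{16}$$
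Here the law of large numbers is used uniformly over bounded admissible $\mathbf K^N$, which is valid because $\mathbf q$ is Lipschitz in that argument.

On the event $\|\widehat W\|\le\mathsf C\sqrt N$, the differences in (16) are uniformly Lipschitz in $\boldsymbol\delta$ on compact admissible sets. By a finite net, (16) therefore also holds at the random point $\boldsymbol\delta=\boldsymbol\delta^N$.

*Closing the equations.* By (15) and (16), the pair $(\boldsymbol\delta^N,\mathbf K^N)$ satisfies
$$\mathbf K=\chi_p\langle\mathbf q\,gg^\top\rangle,\qquad \boldsymbol\delta_c=\epsilon\big(v_c\boldsymbol\Omega_{cc}+\chi_p\langle h_c\mathbf q\rangle\big)\tag{17}$$
up to $o_{\mathbb P}(1)$. With probability tending to one it lies in a compact admissible set.

The diagonal blocks of (17) are (3) at $z$ and at $z'$. For the corners, (14) and the identity $I-\Omega\ell=S^\top$ give
$$\big((\boldsymbol\ell^{-1}+\mathbf K)^{-1}\big)^\times=-S(J+\ell K^\times\ell')S'^\top,\qquad \Omega^\times=\Omega J\Omega'+S^\top K^\times S' .$$
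So the corner of (17) is (4), with $\psi=\chi_pq^\times$, $\Xi=K^\times$ and $\Theta=\Omega^\times$.

By Lemma 2, (17) has at most one admissible solution. Compactness and continuity show that it has one, and that $(\boldsymbol\delta^N,\mathbf K^N)$ converges to it in probability. Finally, apply (15) and (16) with $A=XX_c^\top$ and with $A=\Gamma_c^2X_cX_c^\top+[n_c]$. ∎

## E Theoretical curves: proof of Result 1

The claims on (3) and (4) follow from Lemma 2. Indeed, a solution of order $1/z$ has $\tilde q\to1$ and $\tilde K\to G$, so it lies in the ball of that lemma.

The functions $\iota_z$, for $z$ in a positive half-line, span a dense subspace of $C_0[0,\infty)$. This is because a finite measure that annihilates them has vanishing Stieltjes transform. The forms $\mathcal L^N_c$ and $\mathcal Q^N_c$ are uniformly bounded in the sup norm, with probability tending to one. By Lemma 4 they converge in probability to deterministic forms $\mathcal L_c$ and $\mathcal Q_c$, uniformly on compact subsets of $C_0$. Since $\tau\mapsto f_\tau$ is Lipschitz in the sup norm, Lemma 1 gives convergence of $\mathcal E_c^N$ to
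$$1-2\Delta\mathcal L_c(f_\tau)+\Delta\mathcal Q_c(f_\tau,f_\tau).\tag{18}$$

The functional $\sum_cb_c\mathcal L_c$ is positive, so it is integration against a measure $\nu$ on $[0,\infty)$. We have $\|X_c\|^2\le\mathsf C(1+\chi_p)$ with probability tending to one. Cauchy–Schwarz then gives, with $\mathsf C$ independent of the ratios,
$$\nu([0,\infty))\le\mathsf C(1+\chi_p),\qquad |\mathcal L_c(f)|^2+\mathcal Q_c(f,\bar f)\le\mathsf C(1+\chi_p)\int|f|^2d\nu .\tag{19}$$
Hence both forms extend to $L^2(\nu)$, and $\mathcal Q_c$ is positive semidefinite.

On the positive points of $\mathcal Z$ we have $\int\iota_z\,d\nu=b^\top\Omega b$. The right side is analytic throughout the interior of $\mathcal Z$, so the Stieltjes transform of $\nu$ continues analytically across the negative points of that interior. By Stieltjes inversion,
$$\nu\{\lambda:\ -\lambda\in\operatorname{int}\mathcal Z\}=0 .\tag{20}$$
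In particular $\nu$ has compact support. By the identity theorem, $\mathcal L_c(\iota_z)=(\Omega b)_c$ and $\mathcal Q_c(\iota_z,\iota_{z'})=\Psi_c$ for all $z,z'\in\operatorname{int}\mathcal Z$.

The residue theorem gives
$$\frac1{2\pi i}\oint_{|z|=R}\frac{e^{2\tau z}}z\,\iota_z(\lambda)\,dz=\begin{cases}f_\tau(\lambda),&\lambda<R,\\ 1/\lambda,&\lambda>R.\end{cases}\tag{21}$$
For large $R$ this turns (18) into (5). The training error equals $1-\operatorname{tr}V^\top f_{2\tau}(U)V$, because $2f_\tau-\lambda f_\tau^2=f_{2\tau}$. Its limit follows in the same way. ∎

## F Class-specific time scales

### F.1 Proof of Result 2(a) and (b)

Integrate over $|\omega|=\omega_1+1$. For large $\chi_p$ and $\chi_m$, this circle lies in the outer component of $\mathcal Z$, so by (20) it encloses $-\operatorname{supp}\nu$. On it, $1/z$ and $1/(\kappa z)=\epsilon/\omega$ tend to zero.

By Lemma 2 and (13), $\delta\to0$, $\tilde K\to G$, $\psi\to0$ and $J\to bb^\top$, all uniformly. Hence
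$$\Gamma_c^2(\Omega b)_c\to\big((\omega+L)^{-1}L\mathbf 1\big)_c,\qquad \Psi_c-\Gamma_c^2(\Omega b)_c(\Omega'b)_c\to0 .$$
The integral $\mathcal I_\tau$ sends the first limit to $1-e_c(s)$. So (5) tends to $1-2\rho_c(1-e_c)+\rho_c(1-e_c)^2$, which is (a).

In (b), $L$ has positive entries and row sums $\gamma_c$. From $e_c(0)=1$ and $e_c'(0)=-\gamma_c$ we get
$$e_c(s)=\frac{(\gamma_c-\lambda_-)e^{-\lambda_+s}-(\gamma_c-\lambda_+)e^{-\lambda_-s}}{\lambda_+-\lambda_-},\qquad e_2-e_1=(\gamma_1-\gamma_2)\frac{e^{-\lambda_-s}-e^{-\lambda_+s}}{\lambda_+-\lambda_-}.$$
Suppose $\gamma_1>\gamma_2$. The Perron eigenvalue lies strictly between the row sums, and $0<\lambda_-<L_{22}$. Thus $\lambda_-<\gamma_2<\lambda_+<\gamma_1$. It follows that $e_2$ is positive and decreases strictly to zero, while $e_1<e_2$ decreases strictly until it vanishes at $s^*$.

The first times at which $e_c^2\le\eta^2$ are therefore strictly ordered, and they are stable under small uniform perturbations of the curves. Part (a) and Result 1 finish the proof. ∎

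### F.2 Proof of Result 3

Write $O_2$ for $O((\epsilon+\kappa)^2)$, and put $\zeta=\kappa z$, so that $e^{2\tau z}=e^{\theta\zeta}$.

*Removing the fast modes.* Fix $R>2R_0+\max_c\bar h_c$. For small $\epsilon$ and $\kappa$, the circle $|\zeta|=R$ lies in the annular component of $\mathcal Z$. From now on $\mathcal I$ and $\mathcal I'$ use this circle. Let $\widetilde{\mathcal E}_c$ be the resulting value of (5).

By (20) and (21), $\widetilde{\mathcal E}_c$ is (18) with $f_\tau$ changed only on $\lambda\ge\omega_0\chi_p$. The change is at most $e^{-2\omega_0\chi_p\tau}/(\omega_0\chi_p)$.

On the circle, the parameters in (12) and (13) are
$$\omega=\epsilon\zeta,\qquad \frac1z=\frac\kappa\zeta,\qquad \frac1{\kappa z}=\frac1\zeta,\qquad \frac1{\kappa zz'}=\frac\kappa{\zeta\zeta'},\qquad \frac1{\chi_p}=\epsilon\kappa .$$
So $\widetilde{\mathcal E}_c$ is jointly analytic in $\theta$ and in $(\epsilon,\kappa)$ near $(0,0)$. By (19) and Cauchy–Schwarz for $\mathcal Q_c$, for $\tau\ge\tau_0$ and bounded $\theta$,
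$$\mathcal E_c-\widetilde{\mathcal E}_c=O\big(e^{-2\omega_0/\sqrt\epsilon}\big)=O(\epsilon^2).\tag{22}$$

*Expansion.* Put
$$j_c=\frac{\zeta}{\zeta+\bar h_c},\qquad y_c=\frac1{\Delta+v_cj_c}=\frac{\zeta+\bar h_c}{\Gamma_c^2\zeta+\Delta\bar h_c}.$$
At $\epsilon=\kappa=0$ the solution is
$$\delta_c=\bar h_c/\zeta,\qquad \Omega=\ell^{-1}=\operatorname{diag}(y_c/b_c),\qquad \psi=0,\qquad u_c=u_c^0:=v_cj_cj_c'y_cy_c' .$$
Since $S=O(\epsilon)$, (12) gives $\delta_c=\bar h_c/\zeta+\delta_c^{(1)}+O_2$, where
$$\delta_c^{(1)}=\frac\epsilon{b_c}v_cy_c-\frac\kappa{\zeta^2}\sum_db_d\big\langle h_c(n_d-h_d+j_dh_d)\big\rangle .$$
Next, $\Omega=(\ell+\epsilon\zeta\tilde K^{-1})^{-1}=\ell^{-1}-\epsilon\zeta\,\ell^{-1}G^{-1}\ell^{-1}+O_2$. Therefore
$$(\Omega b)_c=y_c+v_cj_c^2y_c^2\,\delta_c^{(1)}-\frac\epsilon{b_c}\zeta y_c\sum_d(G^{-1})_{cd}\,y_d+O_2 .\tag{23}$$
By (13), $\psi=\frac\kappa{\zeta\zeta'}\sum_db_dh_du_d^0+O_2$. Hence $\Psi_c=\Gamma_c^2(\Omega b)_c(\Omega'b)_c+\mathcal V_c$, where
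$$\mathcal V_c=\frac\epsilon{b_c}\Gamma_c^2v_cy_cy_c'u_c^0+\frac\kappa{\zeta\zeta'}\sum_db_d\langle n_ch_d\rangle u_d^0+O_2 .\tag{24}$$
In these terms,
$$\frac{\widetilde{\mathcal E}_c-1}{\rho_c}=\big(\Gamma_c^2\,\mathcal I[(\Omega b)_c]-1\big)^2-1+\Gamma_c^2\,\mathcal I\mathcal I'[\mathcal V_c].\tag{25}$$

*The crossing.* By residues,
$$\Gamma_c^2\,\mathcal I[y_c]-1=\frac{1-\rho_c}{\rho_c}\big(1-e^{-\rho_c\bar h_c\theta}\big).$$
With (22), this proves (7).

At $\epsilon=\kappa=0$, the right side of (25) increases from $-1$ towards $(v_c/\Delta)^2-1$. If $v_c>\Delta$, its only positive zero is $\theta_c$, and its slope there is $2(1-2\rho_c)\bar h_c>0$. By the implicit function theorem, the first zero is analytic in $(\epsilon,\kappa)$. By (22) and Result 1, $2\tau_m^{(c)}/\kappa$ lies within $O(\epsilon^2)$ of it with probability tending to one.

In (23) and (24), every first-order term is $\epsilon/b_c$ or $\kappa b_d$ times a quantity independent of the weights. This proves (8).

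*The coefficients at $t=0$.* The displayed terms in (23) and (24) are rational in $\zeta$ and $\zeta'$, with poles in $[-\max_d\bar h_d,0]$. They are continuous in the variances and in $t$ down to $t=0$, as are $\theta_c$ and the slope. Hence so are $\alpha_c$ and $\beta_{cd}$.

At $t=0$ we have $n_c=h_c$, $\Gamma_c^2=v_c$ and $j_cy_c=u_c^0=1/v_c$. We use
$$\mathcal I[\zeta]=0,\qquad \mathcal I[1]=1,\qquad \mathcal I[1/\zeta]=\theta,\qquad \mathcal I\Big[\frac1{\zeta(\zeta+h)}\Big]=\frac{e^{-h\theta}-1+h\theta}{h^2}.$$
To first order these give
$$
\begin{aligned}
v_c\,\mathcal I[(\Omega b)_c]-1={}&\bar h_c\theta+\frac\epsilon{b_c}\Big[1+\bar h_c\theta-\sum_d(G^{-1})_{cd}\frac{\bar h_c+\bar h_d+\bar h_c\bar h_d\theta}{v_d}\Big]\\
&-\kappa\sum_db_d\langle h_ch_d\rangle\frac{e^{-\bar h_d\theta}-1+\bar h_d\theta}{\bar h_d^2},\\
v_c\,\mathcal I\mathcal I'[\mathcal V_c]={}&\frac\epsilon{b_c}(1+\bar h_c\theta)^2+\kappa\theta^2\sum_db_d\langle h_ch_d\rangle\frac{v_c}{v_d}.
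\end{aligned}
$$
Insert these in (25) and linearize about its zero $\theta=1/\bar h_c$. This gives (9). ∎

## G The role of the activation function

Fix one class and write $r=r_{cc}$ and $v=v_c$. Let $k(p)=\mathbb E\phi(Y)\phi(Y')$, where $Y,Y'$ are centred and jointly Gaussian with variance $r+v+\Delta$ and covariance $p$. Gaussian integration by parts gives $k'(p)=\mathbb E\phi'(Y)\phi'(Y')$. Hence $G_{cc}=k'(r)$ and
$$\bar h=k(r+v)-k(r)-vk'(r)=v^2\int_0^1(1-x)\,k''(r+xv)\,dx .\tag{26}$$
The function $k$ depends on $(r,v)$ only through $r+v$, so
$$\partial_v\bar h-\partial_r\bar h=v\,k''(r).\tag{27}$$

For ReLU, the Gaussian orthant formula gives
$$k'(p)=\frac14+\frac1{2\pi}\arcsin\frac p{r+v+\Delta}.$$
For tanh, we use the fact that the logistic distribution is a scale mixture of centred normal distributions [15]. Equivalently, $\tanh y=\mathbb E\operatorname{sign}(y+\sqrt aZ)$ for a positive random variable $a$ independent of $Z$. With $a'$ an independent copy of $a$,
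$$k(p)=\frac2\pi\,\mathbb E\arcsin\frac pQ,\qquad Q^2=(r+v+\Delta+a)(r+v+\Delta+a').\tag{28}$$

### G.1 Proof of Result 4

We have $\theta\bar h=(1+y)\sum_{n\ge0}y^n/(n+1)$, where $y=\Delta/v$. This is independent of $r$, and it decreases to $1$ as $v$ grows. So (10) follows from
$$v\,\partial_v\bar h>|r\,\partial_r\bar h| .\tag{29}$$

*ReLU.* In (26), $k''=(2\pi)^{-1}D^{-1/2}$, where
$$D=2pw+w^2,\qquad p=r+xv,\qquad w=(1-x)v+\Delta .$$
As a polynomial in $(r,v)$, $D$ has degree at most two and nonnegative coefficients. It is strictly increasing in $r$. Hence $\partial_r\bar h<0$ and $(v\partial_v+r\partial_r)\bar h\ge\bar h>0$. This proves (29) and the first claim of (c).

*Tanh.* Now $k''=\frac2\pi\mathbb E\,pD^{-3/2}$, where
$$D=Q^2-p^2=p(w+w')+ww',\qquad p=r+xv,\qquad w=(1-x)v+\Delta+a,$$
and $w'$ is defined likewise with $a'$.

The quantity $v^2pD^{-3/2}$ is homogeneous of degree zero in $(r,v,\Delta+a,\Delta+a')$, and its derivatives in the last two variables are negative. Euler's identity gives $(v\partial_v+r\partial_r)\bar h>0$. This proves (29) when $\partial_r\bar h\le0$.

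For the other case, note that
$$\partial_r\big(pD^{-3/2}\big)=D^{-3/2}\Big(1-\frac{3p(w+w')}{2D}\Big).$$
Suppose this is positive. Then $p(w+w')<2ww'\le(w+w')^2/2$, so $w+w'>2p$ and $D>3p^2$. Consequently $Q^2-r^2\le D+p^2<\frac43D$. Since $(4/3)^{3/2}<2$, we conclude that in all cases
$$\partial_r\big(pD^{-3/2}\big)\le2\,(Q^2-r^2)^{-3/2}.$$
Integrating in (26) gives $r\,\partial_r\bar h\le v^2k''(r)$. If $\partial_r\bar h>0$, then (27) gives $v\,\partial_v\bar h>v^2k''(r)$, and (29) follows.

To finish (a), integrate (10) along the segment joining the two classes in the $(\log v,\log r)$ plane. This gives $\theta_1<\theta_2$, and (8) applies.

*Part (b).* Suppose (10) held with a factor $c_0>1$. Then $\theta(\lambda v,\lambda^{c_0}v)\le\theta(v,v)$ for all $\lambda>1$. By (26) and (28), as $r,v\to\infty$ with $y=r/(r+v)$ fixed,
$$\frac1\theta\to\frac2\pi\Big(\arccos y-\sqrt{\frac{1-y}{1+y}}\Big).$$
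This limit is positive at $y=1/2$ and tends to zero as $y\to1$. Letting $v\to\infty$ and then $\lambda\to\infty$ gives a contradiction.

*Part (c) for tanh.* Increasing $r$ raises the variance and the covariance of $(Y,Y')$ equally. Thus
$$\partial_r\big[k''(r+xv)\big]=\mathbb E\big[\phi'''(Y)\phi'''(Y')+\phi''''(Y)\phi''(Y')\big].$$
As $r+v+\Delta\to0$, this tends to $\phi'''(0)^2=4$, uniformly in $x$. So $\partial_r\bar h>0$ there.

*Part (d).* Take $\phi(y)=y+\phi_0(y)$, where $\phi_0\ne0$ is smooth and compactly supported, with $|\phi_0'|<1$. By the distance interpretation in Appendix A, $\bar h\le\mathbb E\phi_0(Y)^2$. This tends to zero as $v\to\infty$, and $\theta\ge1/\bar h$. ∎

### G.2 Proof of Result 2(c)

For both activations $g_c>0$, so $G_{12}>0$. We claim that $\Gamma^2G_{cc}$ is strictly increasing in $\Gamma^2$ at fixed $r$.

For tanh, $\Gamma^2G_{cc}=\frac2\pi\mathbb E[(Q^2-r^2)/\Gamma^4]^{-1/2}$, and the bracket is strictly decreasing in $\Gamma^2$. For ReLU, put $y=r/(r+\Gamma^2)$. The derivative is then
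$$G_{cc}-\frac{y(1-y)}{2\pi\sqrt{1-y^2}}\ge\frac14-\frac1{2\pi}>0 .$$

Hence $\Gamma_1^2G_{11}>\Gamma_2^2G_{22}$, and so $\Gamma_2^2G_{12}\le(\Gamma_2^2G_{11}\cdot\Gamma_2^2G_{22})^{1/2}<\Gamma_1^2G_{11}$. The denominator in (6) is therefore positive and exceeds the numerator. Rearranging $\gamma_2>\gamma_1$ gives (6). ∎

For ReLU with orthogonal centroids, $G_{12}=1/4$ and $G_{22}<1/2$. This gives the example after Result 2.

### G.3 Proof of Result 5

Subtracting the expansions (8) for the two classes and the two weight vectors gives (11). By continuity, it suffices to prove that $\mathcal A$ and $\mathcal B$ are positive at $t=0$ and $\sigma_1=\sigma_2$. There (9) reduces to
$$\alpha_1=\alpha_2=4-\frac{3\bar h}{v(G_{11}+G_{12})},\qquad \beta_{11}-\beta_{12}=\beta_{22}-\beta_{21}=\Big(\frac12-\frac1e\Big)\frac{\langle(h_1-h_2)^2\rangle}{2\bar h^2}.$$

We claim that $k(r+v)-k(r)\le2vk'(r)$. For ReLU this follows from $1/4\le k'\le1/2$. For tanh, $Q\ge r+v$ gives, for $r\le p<r+v$,
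$$\frac{Q^2-r^2}{Q^2-p^2}\le\frac{Q-r}{Q-p}\le\frac v{r+v-p}.$$
So $k'(p)\le k'(r)\sqrt{v/(r+v-p)}$, and integration proves the claim. By (26), $\bar h\le vG_{11}$. Thus $\alpha_c\ge1$ and $\mathcal A>0$.

Next, $h_1$ and $h_2$ are the same function evaluated at $\mu_1$ and at $\mu_2$. For both activations this function is positive and tends to zero at $+\infty$, so it is not constant. Since $\mu$ has full support, $\langle(h_1-h_2)^2\rangle>0$, and $\mathcal B>0$.

Finally, let $\sigma_1>\sigma_2$. At equal weights, class 1 leads in both senses, by Results 2(c) and 4(a). At the symmetric point, $G\succ0$ and $G_{11}=G_{22}$ give $G_{22}>G_{12}$. So near that point the fraction in (6) lies in $(0,1)$, and it defines $\hat b_1\in(0,1/2)$.

The memorization gap stays positive after reweighting, because $\theta_1<\theta_2$. Since $\epsilon/\kappa=\chi_p/\chi_m^2$, the sign of (11) gives the two cases. ∎
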